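# Exceptional Anchors of the Generalized Proximal-Point Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

The generalized proximal-point method of Kanzow and Steck converges strongly if a solution exists, the anchors converge, and the parameters tend to infinity. We ask for which anchors its iterates also have finite length. Let the parameters grow geometrically, and let $f$ be a closed convex function on $\mathbb R^n$, $n\ge2$, with $f(x)-f(x^*)\ge\exp(-\|x-x^*\|^{-\alpha})$ near its minimizer $x^*$. We show that the set of fixed anchors which give infinite length is empty for $\alpha<1$. For $1\le\alpha<2$, it has Hausdorff dimension at most $n-2+\alpha$, and this bound is attained. For $\alpha=2$, we construct a $C^\infty$ function for which every anchor other than $x^*$ gives infinite length. These statements follow from an exact integral test. We also obtain one strongly convex problem on which the multipliers of the projection-safeguarded augmented Lagrangian method have infinite length for every compact convex safeguard that misses the Lagrange multiplier.

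## 1 Introduction

Throughout, $X$ is a real Hilbert space and $f:X\to\mathbb R\cup\{+\infty\}$ is proper, lower semicontinuous and convex. We assume that the problem

$$\min_{x\in X}\ f(x) \tag{1}$$

has a nonempty solution set $S$. Kanzow and Steck [8] study the iteration $x^{k+1}=\operatorname{prox}_{\gamma_kf}(u^k)$, where the user supplies a bounded sequence of *anchors* $u^k$. It contains the proximal-point method ($u^k=x^k$) and Tikhonov regularization ($u^k=u$), and it describes the multipliers of the safeguarded augmented Lagrangian method [4, 7].

Two of their results are our starting point. If $\gamma_k\to\infty$ and the anchors converge, then $(x^k)$ converges strongly [8, Thm. 2.5]. If $f$ is strongly convex, then the error is $\mathcal O(1/\gamma_k)$ [8, Thm. 2.4]. For geometrically growing parameters, the second result gives *finite length*, that is, $\sum_k\|x^{k+1}-x^k\|<\infty$. We determine how much of this stronger conclusion survives without strong convexity.

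Finite length is a standard goal in the analysis of proximal methods [1], and finite length of a regularization path is a classical hypothesis for methods that track it [2]. In $\mathbb R^n$, the classical proximal-point method for (1) always has finite length [6]. Tikhonov regularization behaves differently. Torralba [12] constructed a continuous convex function with a Tikhonov path of infinite length, and Bolte and Pauwels [5, Sec. 5.4] gave planar examples of class $C^m$ for each finite $m$. These results concern one anchor, which is chosen together with the function. In the framework of [8], the anchor belongs to the user, who might hope to avoid the problem by choosing another one, perhaps at random.

We show that an integral test decides whether this is possible. Let $\gamma_k=\gamma_0\tau^k$ with $\tau>1$, and let $E(f)$ be the set of *exceptional anchors*, that is, of those $u$ for which the choice $u^k=u$ gives infinite length. Consider the functions with a minimizer $x^*$ near which

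$$f(x)-f(x^*)\ \ge\ e^{-\Lambda(\|x-x^*\|)}. \tag{2}$$

Here $\Lambda$ is nonincreasing with $\Lambda(r)\ge r^{-1/2}$. For $X=\mathbb R^n$, $n\ge2$, and $1\le q\le2$, we prove that

$$\mathcal H^{n-2+q}(E(f))=0\ \text{ for all such } f\quad\Longleftrightarrow\quad I_q(\Lambda):=\int_0^1\Lambda(r)^{1/q}\,dr<\infty. \tag{3}$$

More is true at the endpoints. If $I_1(\Lambda)<\infty$, then $E(f)$ is empty. If $I_2(\Lambda)=\infty$, then there is a $C^\infty$ function satisfying (2) for which *every* anchor other than $x^*$ is exceptional. Moving the anchor does not help: on this function, every anchor sequence of finite length whose limit is not $x^*$ produces iterates of infinite length.

Like those of [5, 12], our examples rest on oscillations that accumulate near the solution set. We build them explicitly in the conjugate function, which lets us control all anchors at once. To our knowledge, neither an example of this kind nor a bound on the size of $E(f)$ such as (3) was available before.

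Section 2 contains the upper bounds and Section 3 the matching counterexamples. Section 4 applies them to the augmented Lagrangian method, and Section 5 lists what remains open.

**Notation:** We write $\mathbb B(x,t)$ for a closed ball, $\mathcal H^d$ for $d$-dimensional Hausdorff measure, and $|A|$ for the Lebesgue measure of $A\subseteq\mathbb R$. The letters $c,C$ denote positive constants which may change from line to line. Basic properties of conjugates and proximal mappings can be found in [3].

## 2 The Length of the Generalized Proximal-Point Sequence

We state the method of [8] without its stopping test and abbreviate $J_k:=\operatorname{prox}_{\gamma_kf}$.

**Algorithm 2.1.** *(Generalized Proximal-Point Method)*

*(S.0) Fix a bounded set $B\subseteq X$ and $x^1\in X$. Put $k:=1$.*

*(S.1) Select $u^k\in B$ and $\gamma_k>0$, and compute*

$$x^{k+1}:=J_k(u^k)=\operatorname*{argmin}_{x\in X}\Big\{f(x)+\frac1{2\gamma_k}\|x-u^k\|^2\Big\}.$$

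*(S.2) Increase $k$ by one and return to (S.1).*

We use two conditions on the parameters, both of which hold for $\gamma_k=\gamma_0\tau^k$ with $\tau>1$:

- **(P1)** $(\gamma_k)$ is nondecreasing and $\liminf_{k\to\infty}k^{-1}\log\gamma_k>0$.
- **(P2)** $\gamma_k\to\infty$ and $\sup_k\gamma_{k+1}/\gamma_k<\infty$.

For given parameters, the exceptional anchors form the Borel set

$$E(f):=\Big\{u\in X:\ \sum_k\|J_{k+1}(u)-J_k(u)\|=\infty\Big\}.$$

A *gauge* is a nonincreasing function $\Lambda:(0,1]\to(0,\infty)$ with $\Lambda(r)\ge r^{-1/2}$. The last requirement is mild, since passing from $\Lambda$ to $\max\{\Lambda,r^{-1/2}\}$ does not affect the finiteness of $I_q(\Lambda)$ for $q\ge1$. We write $f\in\mathcal F_\Lambda$ if there are $x^*\in S$ and $r_0\in(0,1]$ such that (2) holds for $0<\|x-x^*\|\le r_0$. In this case $S=\{x^*\}$, and in proofs we normalize $x^*=0$ and $f(0)=0$.

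Our first lemma translates the integral in (3) into a bound on the iterates.

**Lemma 2.2.** *Let $f\in\mathcal F_\Lambda$, let (P1) hold, let $R>0$, and suppose that $I_q(\Lambda)<\infty$ for some $q\in[1,2]$. Then there is a nonincreasing sequence $(\delta_k)$ with $\sum_j2^{j/q}\delta_{2^j}<\infty$ such that, for all large $k$,*

$$\|J_k(u)-x^*\|\le\delta_k\qquad\text{for all }u\in\mathbb B(x^*,R).$$

*Proof.* Comparing $J_k(u)$ with $0$ in (S.1) gives $f(J_k(u))\le R^2/(2\gamma_k)$. By (P1), this is at most $e^{-\kappa k}$ for some $\kappa>0$ and all large $k$. By convexity, $f\ge e^{-\Lambda(r_0)}$ outside $\mathbb B(0,r_0)$. Hence, for large $k$, the number $r=\|J_k(u)\|$ is at most $r_0$, and either $r=0$ or $\Lambda(r)\ge\kappa k$. Therefore

$$r\le\delta_k:=|\{t\in(0,1]:\Lambda(t)\ge\kappa k\}|.$$

Finally,

$$\sum_{j\ge0}2^{j/q}\delta_{2^j}=\int_0^1\sum_{j\ge0:\ \kappa2^j\le\Lambda(t)}2^{j/q}\,dt\le C\,I_q(\Lambda).\qquad\square$$

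We will use Frostman's lemma [10, Thm. 8.8]: for $d>0$, a Borel set $A\subseteq\mathbb R^n$ has $\mathcal H^d(A)>0$ if and only if there is a nonzero finite Borel measure $\mu$ with compact support in $A$ such that $\mu(\mathbb B(x,t))\le t^d$ for all $x$ and $t>0$. The next lemma bounds the average linearization error of a convex function with respect to such a measure.

**Lemma 2.3.** *Let $n\ge2$, $q\in[1,2]$, $R>2$ and $0<\ell\le1$. Let $\phi:\mathbb R^n\to\mathbb R$ be convex with Lipschitz gradient and $\|\nabla\phi\|\le\delta$ on $\mathbb B(0,R)$. Let $\mu$ be supported in $\mathbb B(0,R-2)$ with $\mu(\mathbb B(x,t))\le t^{n-2+q}$ for all $x,t$. Then*

$$\mathcal R(u):=\max_{\|h\|\le\ell}\big\{\phi(u+h)-\phi(u)-\langle\nabla\phi(u),h\rangle\big\}$$

*satisfies $\int\mathcal R\,d\mu\le C\delta\ell^q$, where $C$ depends only on $n,q,R$.*

*Proof.* The expression in braces is a nonnegative convex function of $h$. For $\|h\|\le\ell$, its value is at most its mean over $\mathbb B(h,\ell)$, hence at most $2^n$ times its mean over $\mathbb B(0,2\ell)$.

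Let $m_u(t)$ be the mean of $\phi$ over the sphere $\partial\mathbb B(u,t)$, and let $\sigma_n$ be the area of the unit sphere. By the divergence theorem,

$$m_u'(t)=\frac{1}{\sigma_nt^{n-1}}\int_{\mathbb B(u,t)}\Delta\phi\ \ge0.$$

It follows that $\mathcal R(u)\le2^n(m_u(2\ell)-\phi(u))=2^n\int_0^{2\ell}m_u'(t)\,dt$. For $t\le2$, Fubini's theorem and the divergence theorem give

$$\int\Big(\int_{\mathbb B(u,t)}\Delta\phi\Big)d\mu(u)=\int_{\mathbb B(0,R)}\Delta\phi(y)\,\mu(\mathbb B(y,t))\,dy\le t^{n-2+q}\sigma_nR^{n-1}\delta.$$

Thus $\int\mathcal R\,d\mu\le2^nR^{n-1}\delta\int_0^{2\ell}t^{q-1}\,dt$. $\square$

We can now prove the positive half of (3).

**Theorem 2.4.** *Let $\Lambda$ be a gauge, let $f\in\mathcal F_\Lambda$, and let (P1) hold.*

*(a) If $I_1(\Lambda)<\infty$, then $(x^k)$ has finite length for every bounded anchor sequence. In particular, $E(f)=\emptyset$.*

*(b) If $X=\mathbb R^n$, $n\ge2$, and $I_q(\Lambda)<\infty$ for some $q\in[1,2]$, then $\mathcal H^{n-2+q}(E(f))=0$.*

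*Proof.* (a) Lemma 2.2 and the condensation test give $\sum_k\delta_k<\infty$, so $\sum_k\|x^k-x^*\|<\infty$.

(b) Suppose the assertion is false. Take a measure $\mu$ on $E(f)$ from Frostman's lemma, and choose $R>2$ such that its support lies in $\mathbb B(0,R-2)$. The convex functions

$$\phi_k(u):=\sup_x\Big\{\langle u,x\rangle-\tfrac12\|x\|^2-\gamma_kf(x)\Big\}$$

satisfy $\nabla\phi_k=J_k$, $\phi_k(0)=0$ and $0\le\phi_{k+1}\le\phi_k$. Let $T=2^j$ be large, put $\ell=T^{-1/q}$, and let $\mathcal R_k$ be the function associated with $\phi_k$ in Lemma 2.3. For $\|h\|\le\ell$,

$$\phi_{k+1}(u)+\langle J_{k+1}(u),h\rangle\le\phi_{k+1}(u+h)\le\phi_k(u+h)\le\phi_k(u)+\langle J_k(u),h\rangle+\mathcal R_k(u).$$

Maximizing over $h$, we obtain

$$\ell\,\|J_{k+1}(u)-J_k(u)\|\le\phi_k(u)-\phi_{k+1}(u)+\mathcal R_k(u).$$

Sum over $T\le k<2T$. For $u\in\mathbb B(0,R)$, the differences telescope to at most $\phi_T(u)\le R\delta_T$. Lemmas 2.2 and 2.3 therefore yield

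$$\int\sum_{k=T}^{2T-1}\|J_{k+1}(u)-J_k(u)\|\,d\mu(u)\le C\delta_T\,\frac{1+T\ell^q}{\ell}=2C\,T^{1/q}\delta_T.$$

The right-hand side is summable over $T=2^j$. Hence the length is finite for $\mu$-almost every $u$. This is impossible, since $\mu$ is nonzero and supported in $E(f)$. $\square$

For later comparison, we record how fast the length $L_N:=\sum_{k=1}^N\|x^{k+1}-x^k\|$ can grow without any growth condition on $f$. The key inequality (4) below is known; see, for instance, [11, Lem. 2.2].

**Proposition 2.5.** *If $(\gamma_k)$ is nondecreasing and unbounded and $(u^k)$ has finite length, then $L_N=o(\sqrt{\log\gamma_N})$.*

*Proof.* Put $\psi_k(u):=\|u-J_k(u)\|^2$. Since $(u-J_k(u))/\gamma_k\in\partial f(J_k(u))$, expanding the monotonicity inequality for $\partial f$ gives

$$\|J_{k+1}(u)-J_k(u)\|^2\le\frac{\gamma_{k+1}-\gamma_k}{\gamma_{k+1}+\gamma_k}\big(\psi_{k+1}(u)-\psi_k(u)\big). \tag{4}$$

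The maps $I-J_k$ are nonexpansive and vanish on $S$, so the $\psi_k$ are uniformly bounded and uniformly Lipschitz on $B$. Consequently, the numbers

$$0\le a_k:=\psi_{k+1}(u^k)-\psi_k(u^k)\le\psi_{k+1}(u^{k+1})-\psi_k(u^k)+C\|u^{k+1}-u^k\|$$

are summable. By (4),

$$\|x^{k+2}-x^{k+1}\|\le\|u^{k+1}-u^k\|+\sqrt{a_k\log(\gamma_{k+1}/\gamma_k)}.$$

The Cauchy–Schwarz inequality shows that $\limsup_NL_N/\sqrt{\log\gamma_N}\le(\sum_{k\ge K}a_k)^{1/2}$ for every $K$. $\square$

## 3 Counterexamples

All counterexamples come from one construction. Let $\dim X\ge2$ and fix $q\in[1,2]$. We define a compact set $Z\subseteq[-\frac34,\frac34]$ as follows. For $q=1$, it is $\{0\}$. For $q=2$, it is the whole interval. Otherwise, it is the Cantor set generated by two similarities of ratio $2^{-1/(q-1)}$. In each case, $Z$ carries a probability measure $\nu$ such that, for all $z\in\mathbb R$ and $0<t\le1$,

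$$|Z+[-t,t]|\le Ct^{2-q}\qquad\text{and}\qquad\nu([z-t,z+t])\le Ct^{q-1}. \tag{5}$$

We write nonzero vectors as $p=e^{-s}\omega$ with $s\in\mathbb R$ and $\|\omega\|=1$. Our building block is a convex function whose gradient oscillates sideways as $s$ runs through $[T,2T]$, along every ray selected by $Z$.

**Lemma 3.1.** *Let $v\in X$ be a unit vector, $T\ge100$, $P\ge1$, and $\ell:=T^{-1/q}$. There is a convex $C^\infty$ function $\Phi:X\to\mathbb R$ with the following properties, in which the constants do not depend on $v,T,P$.*

*(a) $\Phi(p)=0$ for $\|p\|\le e^{-4T}$, and $\|\nabla\Phi\|\le C_1$ on $X$. Moreover, $\|p\|^{m-1}\|D^m\Phi(p)\|\le C_m(1+|s|)^m$ for $m\ge2$ and $p\neq0$.*

*(b) $\|p\|\,D^2\Phi(p)[h,h]\ge\|h\|^2/T$ for $s\in[T,2T]$ and $h\in X$.*

*(c) Let $\Pi(s,\omega)$ be the component of $\nabla\Phi(e^{-s}\omega)$ orthogonal to $\omega$. Then $\Pi=0$ for $s\notin(T,2T)$, and $\Pi(s,\cdot)$ is Lipschitz with constant $C/(T\ell^2)$.*

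*(d) If $z=\langle\omega,v\rangle$ satisfies $\operatorname{dist}(z,Z)\le\ell$, and $s,s'\in[\frac54T,\frac74T]$, then*

$$\|\Pi(s,\omega)-\Pi(s',\omega)\|\ge\frac1{2T\ell}\Big|\cos\Big(\frac z\ell-\frac sP\Big)-\cos\Big(\frac z\ell-\frac{s'}P\Big)\Big|.$$

*Proof.* Note that $\ell\le\frac1{10}$ and $T\ell^2\le1\le T\ell$. Consider first any function of the form $W(p)=\|p\|\,w(s,z)$, where $z=\langle\omega,v\rangle$ and $w$ is smooth. Write $h=\xi\omega+h'$ with $h'\perp\omega$, and put $\eta=\langle h',v\rangle$. Differentiation gives

$$\nabla W(p)=(w-w_s)\,\omega+w_z\,(v-z\omega), \tag{6}$$

$$\|p\|\,D^2W(p)[h,h]=(w_{ss}-w_s)\xi^2-2w_{sz}\xi\eta+w_{zz}\eta^2+(w-w_s-zw_z)\|h'\|^2. \tag{7}$$

*The oscillating part.* By mollifying indicator functions, choose smooth $\zeta,\chi:\mathbb R\to[0,1]$, with $m$th derivatives of order $\mathcal O(\ell^{-m})$, such that

- $\zeta=1$ on $Z+[-\ell,\ell]$ and $\zeta=0$ outside $Z+[-3\ell,3\ell]$,
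- $\chi=1$ on $Z+[-3\ell,3\ell]$ and $\chi=0$ outside $Z+[-5\ell,5\ell]$.

Put $G(s,z):=T^{-1}\zeta(z)\sin(z/\ell-s/P)$. Since $P\ge1$, we have $|\partial_s^i\partial_z^mG|\le C\chi/(T\ell^m)$, with $C$ depending only on $m$. Define $H$ by

$$H(0)=H'(0)=0,\qquad H''=\frac{A\chi}{T\ell^2},$$

where the constant $A$ is so large that $H''+G_{zz}\ge\chi/(T\ell^2)$. By (5), $|H'|\le C\ell^{2-q}/(T\ell^2)=C$. This estimate is the reason for the choice of $\ell$.

Fix a smooth $\beta:\mathbb R\to[0,1]$ with support in $(1,2)$ and $\beta=1$ on $[\frac54,\frac74]$, and let

$$w(s,z):=\beta(s/T)\big(H(z)+G(s,z)\big).$$

With $b:=\beta(s/T)\chi(z)\in[0,1]$, we have, for $|z|\le1$,

$$|w|+|w_z|\le C,\qquad|w_s|+|w_{ss}|\le\frac CT,\qquad|w_{sz}|\le\frac CT+\frac{Cb}{T\ell},\qquad\frac b{T\ell^2}\le w_{zz}\le\frac C{T\ell^2}. \tag{8}$$

The critical part of the mixed term in (7) satisfies

$$\frac{2Cb}{T\ell}|\xi\eta|\le\frac{C^2}T\xi^2+\frac{b}{T\ell^2}\eta^2\le\frac{C^2}T\xi^2+w_{zz}\eta^2.$$

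Since $|\eta|\le\|h'\|$, it follows from (7) and (8) that, for a constant $M$,

$$\|p\|\,D^2W(p)[h,h]\ge-M\big(\xi^2/T+\|h'\|^2\big). \tag{9}$$

*The radial part.* Fix a smooth nonincreasing $\rho:\mathbb R\to[0,3]$ which equals $3$ on $(-\infty,0]$, $3-t$ on $[1,2]$, and $0$ on $[4,\infty)$. The function $\Phi_0(p):=\int_0^{\|p\|}\rho(-T^{-1}\log t)\,dt$ satisfies

$$\nabla\Phi_0(p)=\rho(s/T)\,\omega,\qquad\|p\|\,D^2\Phi_0(p)[h,h]=-\rho'(s/T)\,\xi^2/T+\rho(s/T)\|h'\|^2.$$

The last expression is nonnegative, and it is at least $\xi^2/T+\|h'\|^2$ for $s\in[T,2T]$.

*Conclusion.* Put $\Phi:=(M+1)\Phi_0+W$, with $W(0):=0$. This function is smooth and vanishes for $\|p\|\le e^{-4T}$. As $W$ is supported in $\{T<s<2T\}$, inequality (9) gives convexity and (b).

The gradient bound in (a) follows from (6) and (8). For the higher derivatives, note that the $m$th derivatives of $s$ and $\omega$ with respect to $p$ are $\mathcal O(\|p\|^{-m})$. The partial derivatives of $w$ up to order $m$ are $\mathcal O(\ell^{-m})$, and $\ell^{-1}\le T\le s$ on the support of $w$. The chain rule now yields (a).

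By (6), $\Pi(s,\omega)=w_z(s,z)(v-z\omega)$, so (c) follows from (8). In the situation of (d), we have $\zeta(z)=1$ and $\zeta'(z)=0$, and hence

$$w_z(s,z)=H'(z)+\frac1{T\ell}\cos\Big(\frac z\ell-\frac sP\Big).$$

Since $|z|\le0.85$, we also have $\|v-z\omega\|=\sqrt{1-z^2}\ge\frac12$. This proves (d). $\square$

We now superpose these blocks. For $j\ge7$, put $T_j:=2^j$ and $\ell_j:=T_j^{-1/q}$. Choose unit vectors $v_j$, numbers $P_j$ and weights $d_j>0$ such that

$$1\le P_j\le\frac{T_j}{16},\quad P_j\to\infty,\quad\sum_jd_j<\infty,\quad\inf_jT_j^2d_j>0,\quad\sup_j\frac{d_j}{T_j\ell_j^2}<\infty. \tag{10}$$

Let $\Phi_j$ and $\Pi_j$ be given by Lemma 3.1 for $(v_j,T_j,P_j)$, and define

$$F(p):=\tfrac12\|p\|^2+\sum_{j\ge7}d_j\Phi_j(p),\qquad f:=F^*. \tag{11}$$

**Lemma 3.2.** *The function $F$ is strongly convex and $C^1$ with $\nabla F(0)=0$. The function $f$ is convex and $C^\infty$, its gradient is nonexpansive, $f(0)=0$, and $S=\{0\}$.*

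*Proof.* By Lemma 3.1(a), the series of gradients converges uniformly on $X$, and the series of higher derivatives converge locally uniformly on $X\setminus\{0\}$. This gives the claims about $F$. It follows that $\nabla f=(\nabla F)^{-1}$ is nonexpansive, $f(0)=-\min F=0$, and $S=\partial F(0)=\{0\}$. By the inverse function theorem, $f$ is $C^\infty$ away from $0$.

Let $x\ne0$ be small and write $p=\nabla f(x)=e^{-s}\omega$. Then $s\to\infty$ as $x\to0$. Keeping $s$ fixed, consider $Q(y):=\nabla F(e^{-s}y)$, so that $\nabla f=e^{-s}Q^{-1}$. By Lemma 3.1(a), each derivative of $Q$ at $\omega$ is bounded by a polynomial in $s$. If $s\in[T_j,2T_j]$, then Lemma 3.1(b) and (10) give

$$DQ(\omega)\succeq(d_j/T_j)I\succeq cs^{-3}I.$$

By the formulas for the derivatives of an inverse, each derivative of $Q^{-1}$ at $x$ is therefore bounded by a polynomial in $s$. The factor $e^{-s}$ shows that $D^mf(x)\to0$ as $x\to0$ for every $m$. The mean value theorem and induction give $f\in C^\infty(X)$. $\square$

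Next, apply Algorithm 2.1 to $f$, assuming (P2) and $u^k\to u^*\ne0$. Put

$$y^k:=x^{k+1},\qquad p^k:=\frac{u^k-y^k}{\gamma_k}=\nabla f(y^k).$$

Since $\|y^k\|\le\|u^k\|$, we have $p^k\to0$ and $y^k=\nabla F(p^k)\to0$. After discarding finitely many indices, we may write $p^k=e^{-s_k}\omega^k$, where

$$\omega^k=\frac{u^k-y^k}{\|u^k-y^k\|}\to\frac{u^*}{\|u^*\|},\qquad s_k=\log\gamma_k-\log\|u^*\|+o(1). \tag{12}$$

By (P2), $s_k\to\infty$ and $s_{k+1}\le s_k+\sigma$ for some $\sigma>0$. Let $k(t)$ be the first index with $s_k\ge t$. Then $k(t)$ is nondecreasing, tends to infinity, and satisfies

$$t\le s_{k(t)}\le t+\sigma\qquad\text{for large }t. \tag{13}$$

We call $j$ *active* if $\operatorname{dist}(\langle\omega^k,v_j\rangle,Z)\le\ell_j$ for every $k$ with $s_k\in[T_j,2T_j]$. Finally, we measure the joint movement of iterates and anchors by

$$V(t,t'):=\sum_{k(t)\le k<k(t')}\big(\|y^{k+1}-y^k\|+\|u^{k+1}-u^k\|\big).$$

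**Lemma 3.3.** *There is a constant $c>0$, depending on the run of the algorithm, such that every sufficiently large active $j$ satisfies*

$$V\big(\tfrac54T_j,\tfrac74T_j\big)\ge\frac{c\,d_j}{\ell_jP_j}.$$

*In particular, if $(u^k)$ has finite length and $\sum_{j\text{ active}}d_j/(\ell_jP_j)=\infty$, then $(x^k)$ has infinite length.*

*Proof.* Let $\pi^k:=y^k-\langle y^k,\omega^k\rangle\omega^k$. Both $\omega^k$ and $\pi^k$ are values at $(u^k,y^k)$ of maps which are Lipschitz near $(u^*,0)$. By Lemma 3.1(c),

$$\pi^k=d_j\Pi_j(s_k,\omega^k)\qquad\text{whenever }s_k\in[T_j,2T_j].$$

Let $j$ be active and large, so that in particular $P_j\ge\sigma$. We drop the index $j$. Consider an interval $[t,t+8P]\subseteq[\frac54T,\frac74T]$, and put $\omega:=\omega^{k(t)}$ and $z:=\langle\omega,v\rangle$. Then $\operatorname{dist}(z,Z)\le\ell$.

Choose $t_\pm\in[t,t+2\pi P]$ with $\cos(z/\ell-t_\pm/P)=\pm1$, and let $k_\pm:=k(t_\pm)$. By (13), the numbers $s_{k_\pm}$ lie in $[t,t+8P]$, and

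$$\pm\cos(z/\ell-s_{k_\pm}/P)\ge\cos1>\tfrac12.$$

Using parts (d) and (c) of Lemma 3.1, and then the last condition in (10), we get

$$\begin{aligned}
\frac d{2T\ell}&\le d\,\|\Pi(s_{k_+},\omega)-\Pi(s_{k_-},\omega)\|\\
&\le\|\pi^{k_+}-\pi^{k_-}\|+\frac{Cd}{T\ell^2}\big(\|\omega^{k_+}-\omega\|+\|\omega^{k_-}-\omega\|\big)\\
&\le C\,V(t,t+8P).
\end{aligned}$$

The interval $[\frac54T,\frac74T]$ contains $\lfloor T/(16P)\rfloor\ge T/(32P)$ nonoverlapping intervals of length $8P$. Summing over them proves the estimate. The last assertion holds because different $j$ involve disjoint sets of indices $k$. $\square$

It remains to fit the weights to a given gauge.

**Lemma 3.4.** *Let $\Lambda$ be a gauge with $I_q(\Lambda)=\infty$. There are $P_j,d_j$ satisfying (10) such that the following holds for every choice of the unit vectors $v_j$.*

*(a) The series $\sum d_j/(\ell_jP_j)$ diverges both over the even and over the odd indices.*

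*(b) The function $f$ from (11) belongs to $\mathcal F_\Lambda$.*

*(c) If (P2) holds and $u^k=u\ne0$ for all $k$, then every sufficiently large $j$ with $\operatorname{dist}(\langle u,v_j\rangle/\|u\|,Z)\le\ell_j/2$ is active.*

*Proof.* Put $m_j:=|\{r\in(0,1]:8T_j\le\Lambda(r)<32T_j\}|$. For each parity of $j$, these sets cover $\{\Lambda\ge8T_8\}$. Since $I_q(\Lambda)=\infty$, the series $\sum m_j/\ell_j$ diverges over each parity, and so does $\sum\min\{m_j/\ell_j,1\}$.

Split the indices into consecutive finite groups such that, in the $i$th group, the even and the odd terms of the latter series each sum to at least $i^2$. Set $P_j:=i$ in the $i$th group, and

$$d_j:=\frac1{176\,C_1}\Big(\frac{\min\{m_j,\ell_j\}}{P_j}+\frac1{T_j^2}\Big).$$

Then $P_j\le j\le T_j/16$ and $d_j=o(\ell_j)$. Since $\ell_j\le T_j\ell_j^2$, we obtain (10) and (a).

To prove (b), let $r=\|x\|>0$ be small, $s:=\Lambda(r)/2$ and $p:=e^{-s}x/r$. We have $\Phi_j(p)\le C_1e^{-s}$, and $\Phi_j(p)=0$ unless $8T_j>\Lambda(r)$. Moreover,

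$$\sum_{8T_j>\Lambda(r)}m_j\le2\,|\{\Lambda>\Lambda(r)\}|\le2r,\qquad\sum_{8T_j>\Lambda(r)}\frac1{T_j^2}\le\frac{86}{\Lambda(r)^2}\le86r.$$

Hence $F(p)\le\frac12e^{-2s}+\frac12re^{-s}$. As $s\ge\frac12r^{-1/2}$, we have $r\ge3e^{-s}$ for small $r$, and so

$$f(x)\ge\langle x,p\rangle-F(p)\ge\tfrac12e^{-s}(r-e^{-s})\ge e^{-2s}=e^{-\Lambda(r)}.$$

For (c), let $s_k\in[T_j,2T_j]$. Lemma 3.1(a) gives

$$\|y^k\|=\|\nabla F(p^k)\|\le e^{-T_j}+C_1\sum_{i\ge j-1}d_i=o(\ell_j).$$

Thus $\big\|\omega^k-u/\|u\|\big\|\le2\|y^k\|/\|u\|\le\ell_j/2$ for large $j$. $\square$

We are now ready for the main counterexample. One function serves for all admissible anchors and parameters.

**Theorem 3.5.** *Let $\dim X\ge2$, and let $\Lambda$ be a gauge with $I_2(\Lambda)=\infty$. There is a $C^\infty$ function $f\in\mathcal F_\Lambda$ with nonexpansive gradient and $S=\{0\}$ which has the following property. If (P2) holds and $(u^k)$ has finite length and a nonzero limit, then the iterates of Algorithm 2.1 have infinite length. In particular, $E(f)=X\setminus\{0\}$ under (P2).*

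*Proof.* Apply Lemma 3.4 with $q=2$, and let $v_j$ alternate between two orthonormal vectors. Let $u^*\ne0$ be the limit of the anchors. One of the two vectors, say $v$, satisfies $|\langle u^*,v\rangle|/\|u^*\|\le1/\sqrt2<\frac34$. By (12), all large $j$ of the corresponding parity are active. Lemmas 3.3 and 3.4(a) finish the proof. $\square$

Since the iterates for a fixed anchor lie on the path $\gamma\mapsto\operatorname{prox}_{\gamma f}(u)$, every nonconstant Tikhonov path of this function has infinite length. The next theorem completes the proof of (3).

**Theorem 3.6.** *Let $X=\mathbb R^n$, $n\ge2$, let $q\in[1,2]$, and let $\Lambda$ be a gauge with $I_q(\Lambda)=\infty$. There is a $C^\infty$ function $f\in\mathcal F_\Lambda$ such that $\mathcal H^{n-2+q}(E(f))>0$ for every parameter sequence satisfying (P2).*

*Proof.* Apply Lemma 3.4, taking every $v_j$ to be the first coordinate vector. By Lemmas 3.3 and 3.4, $E(f)$ contains every $u\ne0$ with $u_1/\|u\|\in Z$. The map

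$$u\mapsto(u_1/\|u\|,u_2,\dots,u_n)$$

is Lipschitz on $\{\|u\|\ge1\}$, and the image of $E(f)\cap\{\|u\|\ge1\}$ contains $Z\times[1,2]^{n-1}$. This set has positive $\mathcal H^{n-2+q}$-measure by (5) and Frostman's lemma, applied to a multiple of the product of $\nu$ and Lebesgue measure. Lipschitz maps preserve Hausdorff null sets, so the claim follows. $\square$

For $\Lambda(r)=\max\{r^{-\alpha},r^{-1/2}\}$ and $q\in[1,2]$, the integral $I_q(\Lambda)$ is finite exactly when $q>\alpha$. Theorems 2.4, 3.5 and 3.6 therefore give the following.

**Corollary 3.7.** *Let (P1) and (P2) hold, let $n\ge2$ and $\alpha>0$, and consider the functions $f$ on $\mathbb R^n$ with $f(x)-f(x^*)\ge\exp(-\|x-x^*\|^{-\alpha})$ near a minimizer $x^*$.*

*(a) If $\alpha<1$, then $E(f)=\emptyset$.*

*(b) If $1\le\alpha<2$, then $E(f)$ has Hausdorff dimension at most $n-2+\alpha$, with equality for some $f\in C^\infty$.*

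*(c) If $\alpha\ge2$, then $E(f)=\mathbb R^n\setminus\{x^*\}$ for some $f\in C^\infty$.*

Thus, in $\mathbb R^n$, drawing the anchor from a density extends the guarantee of finite length from $\alpha<1$ to $\alpha<2$, with probability one. In infinite dimensions, no distribution fixed in advance achieves such a gain. (A related failure of almost-everywhere statements, for Fréchet differentiability of convex functions, is shown in [9].)

**Example 3.8.** Let $\dim X=\infty$, let $\mu$ be a Borel probability measure on $X$, and let $\Lambda$ be a gauge with $I_1(\Lambda)=\infty$. After a translation, we may assume $\mu(\{0\})=0$. Apply Lemma 3.4 with $q=1$, so that $Z=\{0\}$. An orthonormal sequence converges weakly to zero, so we can select the $v_j$ from it in such a way that

$$\mu\big(\{u:|\langle u,v_j\rangle|>\tfrac12\ell_j\|u\|\}\big)\le2^{-j}.$$

By the Borel–Cantelli lemma and Lemma 3.4(c), all large $j$ are active for $\mu$-almost every anchor. We obtain a $C^\infty$ function $f\in\mathcal F_\Lambda$ with $\mu(E(f))=1$ under (P2). $\Diamond$

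Our last example shows that Proposition 2.5 is sharp for all nonoptimal anchors simultaneously.

**Example 3.9.** Let $\varepsilon(t)>0$ tend to zero as $t\to\infty$. Take $q=2$ and alternating vectors $v_j$ as in Theorem 3.5. Choose $7\le j_1<j_2<\cdots$ such that $j_i$ has the parity of $i$ and $\varepsilon(t)\le i^{-4}$ for $t\ge T_{j_i}$. Put $d_{j_i}:=i^{-2}$ and $P_{j_i}:=i$. For all other $j$, put $d_j:=T_j^{-2}$ and $P_j:=j$. Then (10) holds.

Suppose that (P2) holds and that the anchors have finite length and a nonzero limit. As in the proof of Theorem 3.5, $j=j_i$ is active for infinitely many $i$. For large such $i$ and $N=k(\frac74T_j)$, relations (12) and (13) give $T_j\le\log\gamma_N\le2T_j$, and Lemma 3.3 gives $L_N\ge c\,i^{-3}\sqrt{T_j}-C$. Hence

$$\limsup_{N\to\infty}\frac{L_N}{\varepsilon(\log\gamma_N)\sqrt{\log\gamma_N}}=\infty.\qquad\Diamond$$

## 4 The Safeguarded Augmented Lagrangian Method

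The function $F$ in (11) is the objective of a primal problem whose dual is (1). Let $X=\mathbb R^n$, $n\ge2$, take $F$ from the proof of Theorem 3.5, and consider

$$\min\ F(x)\quad\text{s.t.}\quad g(x):=-x=0. \tag{14}$$

The objective is strongly convex and $C^1$, and the constraints are linear and independent. The solution is $0$, and the unique Lagrange multiplier is $\nabla F(0)=0$.

Let $B$ be nonempty, compact and convex, with projection $P_B$. For (14), the safeguarded method [4, 7, 8] reads

$$u^k=P_B(\lambda^k),\qquad x^{k+1}=\operatorname*{argmin}_x\Big\{F(x)+\frac{\gamma_k}2\Big\|\frac{u^k}{\gamma_k}-x\Big\|^2\Big\},\qquad\lambda^{k+1}=u^k-\gamma_kx^{k+1}.$$

We use the usual penalty rule with $\theta\in(0,1)$ and $\tau>1$: set $\gamma_{k+1}=\gamma_k$ if $\|g(x^{k+1})\|\le\theta\|g(x^k)\|$, and $\gamma_{k+1}=\tau\gamma_k$ otherwise.

**Theorem 4.1.** *For all such $B,\theta,\tau$ and all starting values $x^1,\lambda^1$ and $\gamma_1>0$, the method applied to (14) satisfies $(x^k,\lambda^k)\to(0,0)$. Moreover:*

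*(a) If $0\in\operatorname{int}B$, then $(\lambda^k)$ has finite length.*

*(b) If $0\notin B$, then $(x^k)$ converges R-linearly, but $(\lambda^k)$ has infinite length.*

*Proof.* The optimality condition of the subproblem is $\lambda^{k+1}=\nabla F(x^{k+1})$. Hence $\lambda^{k+1}=\operatorname{prox}_{\gamma_kf}(u^k)$ with $f=F^*$, in agreement with [8, Thm. 4.1]. In particular, $\|\lambda^{k+1}\|\le\|u^k\|$, so $\gamma_kx^{k+1}$ is bounded.

If $\gamma_k\to\infty$, this gives $x^k\to0$. Otherwise, the penalty test eventually always succeeds, and again $x^k\to0$. Thus $\lambda^k\to0$ and

$$\gamma_kx^{k+1}=u^k-\lambda^{k+1}\to P_B(0). \tag{15}$$

In case (a), $u^k=\lambda^k$ for large $k$. A tail of $(\lambda^k)$ is then a bounded proximal-point sequence of a convex function on $\mathbb R^n$, and such sequences have finite length by [6].

In case (b), the limit in (15) is nonzero. Hence $\gamma_k\to\infty$, so (P2) holds, and

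$$\frac{\|x^{k+1}\|}{\|x^k\|}=(1+o(1))\frac{\gamma_{k-1}}{\gamma_k}.$$

For large $k$, the test therefore fails whenever $\gamma_k=\gamma_{k-1}$. Thus $\gamma_{k+1}\ge\tau\gamma_{k-1}$, and (15) gives R-linear convergence of $(x^k)$. If $(\lambda^k)$ had finite length, then so would $(u^k)$, because $P_B$ is nonexpansive. Since $u^k\to P_B(0)\ne0$, this would contradict Theorem 3.5. $\square$

## 5 Final Remarks

For geometric parameters and a unique minimizer in $\mathbb R^n$, the test (3) determines how large the set of anchors can be for which the strong convergence proved in [8] does not improve to finite length. Two questions remain. First, Theorem 2.4 concerns the iterates and does not bound the length of the continuous Tikhonov path between them. Second, if $\dim X=\infty$ and $I_2(\Lambda)<\infty=I_1(\Lambda)$, Example 3.8 makes almost every anchor exceptional for a prescribed distribution, but we do not know whether every nonoptimal anchor can be exceptional.
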